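# A Wilks' theorem in total variation for grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent measurements divided into units of time, each containing about $n$ of them, and the likelihood ratio (LR) statistics computed on $M$ overlapping windows of $G$ units. Dolera, Favaro, Bulgarelli and Aboudan proved that, for fixed $M$, the joint law of these statistics merges with a multivariate chi-square law in the Lévy–Prokhorov distance. For smooth models with Lebesgue densities, we prove that the total variation distance between the two laws is at most $C\sqrt M/n$, with $C$ independent of $M$ and $n$. Unless the usual $1/n$ correction to Wilks' theorem vanishes, both distances have exact order $\min\{1,\sqrt M/n\}$. Merging then takes place if and only if $M=o(n^2)$. In this range, the chi-square law calibrates every test based on the $M$ statistics.

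## 1. Introduction

Consider iid observations with values in a space $\mathbb X$ and density $f(\cdot;\theta_0)$ with respect to a measure $\nu$. The parameter ranges in an open set $\Theta\subset\mathbb R^d$. The null hypothesis $H_0$ states that $\theta_0\in\Theta_0$, a smooth embedded sub-manifold of codimension $r\ge1$. The observations are collected during $P$ units of time, and the $p$-th unit supplies a block of $n_p$ of them. Fix $G\ge1$ and put $M=P-G+1$. The $i$-th *window* consists of the blocks $i,\dots,i+G-1$ and contains $N_i=n_i+\dots+n_{i+G-1}$ observations. Its LR statistic is
$$
\Xi_i=-2\log\frac{\sup_{\theta\in\Theta_0}\prod_j f(X_j;\theta)}{\sup_{\theta\in\Theta}\prod_j f(X_j;\theta)},\qquad i=1,\dots,M,
$$
where the products run over the window. We set $\Xi_i=0$ when this expression is infinite or undefined.

Dolera, Favaro, Bulgarelli and Aboudan (2018), following Dolera and Bulgarelli (2014), studied the vector $\Xi=(\Xi_1,\dots,\Xi_M)$. Their aim was to calibrate the test that rejects $H_0$ when at least $k$ disjoint windows exceed a threshold. Their main theorem says that, for fixed $M$ and $\min_p n_p\to\infty$, the Lévy–Prokhorov distance between the law of $\Xi$ and an explicit multivariate chi-square law tends to zero. It gives no rate, and it does not say how long the record may be. In their application, five years of hourly data, $M$ exceeds $40{,}000$.

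More is known for a single LR statistic. Under Cramér's condition, the error in the theorem of Wilks (1938) is of order $1/n$, and its leading term is given by the Bartlett coefficient (Lawley, 1956; Chandra and Ghosh, 1979; Bickel and Ghosh, 1990). Anastasiou and Reinert (2020) gave explicit bounds of order $n^{-1/2}$ for smooth test functions. For many dependent LR statistics, Zhilova (2015) approximated the joint distribution function with an error of order $n^{-1/8}$, up to powers of $\log M$ and $\log n$. Her result allows very large $M$, but it concerns orthants, which correspond to $k=1$. It does not cover tests that count exceedances along the whole record.

In this paper we determine the error over *all* events, as a function of both $M$ and $n$, when the block sizes are comparable to $n$. Its order is $\sqrt M/n$, with no logarithmic factor.

This is the order one expects for disjoint windows. There the $n^{-1/2}$ term of the Edgeworth expansion cancels by parity in each window, and squared Hellinger distances add up. For overlapping windows, parity gives only one global symmetry. Moreover, moving sums are not invertible: their spectral density has zeros, and a change in one of them affects all later blocks. Our main step shows that the *absolute values* of the moving sums nevertheless forget their past quickly. The cancellation can then be used locally.

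## 2. Methodology

Write $\ell(x;\theta)=\log f(x;\theta)$, and let $X$ have density $f(\cdot;\theta_0)$ with $\theta_0\in\Theta_0$. We use the following conditions.

- **A1)** On an open ball $U$ around $\theta_0$, the map $\theta\mapsto\ell(x;\theta)$ is $C^\infty$ for every $x$. For each $|\alpha|\ge1$, the variable $\sup_{\theta\in U}|\partial_\theta^\alpha\ell(X;\theta)|$ has moments of all orders.
- **A2)** The score $\nabla_\theta\ell(X;\theta_0)$ is centred. Its covariance matrix equals $-\mathsf E\nabla^2_\theta\ell(X;\theta_0)$ and is positive definite.
- **A3)** For all $\delta,k>0$,
$$\mathsf P\Big(\sup_{|\theta-\theta_0|\ge\delta}\ \prod_{j\le N}f(X_j;\theta)>\prod_{j\le N}f(X_j;\theta_0)\Big)=O(N^{-k}).$$
- **A4)** For each $J_0$, let $y=(y_1,\dots,y_D)$ be an orthonormal basis, in $L^2$ of the law of $X$, of the span of the centred functions $\partial^\alpha_\theta\ell(\cdot;\theta_0)$, $1\le|\alpha|\le J_0$. Then $\limsup_{|u|\to\infty}|\mathsf E e^{iu\cdot y(X)}|<1$.

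Condition A3) is a quantitative form of consistency. It follows from A1) and A2) when the log-likelihood is concave. Condition A4) is Cramér's condition. As shown in Lemma 12, it follows from A1), A2) and

- **A5)** $\mathbb X$ is a connected open subset of a Euclidean space, $\nu$ is Lebesgue measure, and $\ell$ is $C^\infty$ on $\mathbb X\times U$.

The normal, gamma and beta families, for instance, satisfy all five conditions.

We write $\mathrm{TV}$ for the total variation distance and $\mathrm{LP}$ for the Lévy–Prokhorov distance associated with the Euclidean norm. The Hellinger distance is defined by $\mathrm H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Thus $\mathrm{LP}\le\mathrm{TV}\le\mathrm H\le\sqrt{2\,\mathrm{TV}}$. A distance between random vectors means the distance between their laws.

Our first result concerns Gaussian variables only. Fix integers $D\ge r$, $J\ge2$, $K\ge20$ and a number $\kappa\ge1$. Let $\xi_p=(E_p,E_p')\in\mathbb R^r\times\mathbb R^{D-r}$ and $\zeta_i\in\mathbb R^r$ be independent standard Gaussian vectors. Given weights $w_p\in[1,\kappa]$, put $\bar w_i=w_i+\dots+w_{i+G-1}$ and
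$$
Z_i=\sum_{p=i}^{i+G-1}\sqrt{\frac{w_p}{\bar w_i}}\,E_p,\qquad
R_i^\varepsilon=Z_i+\sum_{k=1}^J\varepsilon^kQ_{i,k}(\xi_i,\dots,\xi_{i+G-1})+\varepsilon^K\zeta_i. \tag{1}
$$
Here the $Q_{i,k}$ are $\mathbb R^r$-valued polynomials whose degrees and coefficients are bounded by $J$. Let $Y_i^\varepsilon=\operatorname{abs}(R_i^\varepsilon)$, where $\operatorname{abs}$ takes absolute values coordinate by coordinate.

**Theorem 1.** *Suppose that every $Q_{i,1}$ is an even function, and let $\mu^\varepsilon$ be the law of $(Y_1^\varepsilon,\dots,Y_M^\varepsilon)$. Then, for all $M\ge1$ and $0<\varepsilon\le1$,*
$$\mathrm H(\mu^\varepsilon,\mu^0)\le C\varepsilon^2\sqrt M,$$
*where $C$ depends only on $G,r,D,J,K$ and $\kappa$.*

Now take $w_p=n_p/n$ and put $\chi=(|Z_1|^2,\dots,|Z_M|^2)$. The law of $\chi$ is the multivariate chi-square law $\chi^2_{M,r}(\mathrm R_M)$ of Dolera et al. (2018). Let $\Xi^{[N]}$ denote the LR statistic of $N$ observations. Theorem 1 leads to our main result.

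**Theorem 2.** *Assume $H_0$ and A1)–A4), and let $n\le n_p\le\kappa n$ for all $p$. The following statements hold for every $M\ge1$, with positive constants $c,C,n_0$ that depend only on the model, $\Theta_0$, $\theta_0$, $G$ and $\kappa$.*

*i) $\mathrm{LP}(\Xi,\chi)\le C\sqrt M/n$. Moreover, for arbitrary thresholds $c_1,\dots,c_M$,*
$$\mathrm{TV}\big((\mathbf 1\{\Xi_i>c_i\})_{i\le M},\ (\mathbf 1\{\chi_i>c_i\})_{i\le M}\big)\le C\sqrt M/n .$$

*ii) If A5) holds, then*
$$\mathrm{TV}(\Xi,\chi)\le C\sqrt M/n .$$

*iii) Suppose that, for some bounded Lipschitz function $g$,*
$$\lim_{N\to\infty}N\big(\mathsf Eg(\Xi^{[N]})-\mathsf Eg(\chi^2_r)\big)=b\in\mathbb R\setminus\{0\}. \tag{2}$$
*Then $\mathrm{LP}(\Xi,\chi)\ge c\min\{1,\sqrt M/n\}$ for $n\ge n_0$.*

*In particular, under A5) and (2), each of $\mathrm{LP}(\Xi,\chi)$ and $\mathrm{TV}(\Xi,\chi)$ tends to zero as $n\to\infty$ if and only if $M=o(n^2)$.*

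Condition (2) says that the $1/n$ correction to Wilks' theorem is present. It holds with $g(x)=e^{-|x|}$ whenever the Bartlett-corrected statistic $\Xi^{[N]}/(1+\beta/N)$, with $\beta\ne0$, is within $o(1/N)$ of $\chi^2_r$ in Kolmogorov distance. For a concrete case, test the mean of a normal law with unknown variance. Then $\exp(-\Xi^{[N]}/N)$ has the law $\mathrm{Beta}(\frac{N-1}2,\frac12)$, and (2) follows from
$$
\mathsf Ee^{-\Xi^{[N]}}=\frac{\Gamma(\frac{3N-1}2)\,\Gamma(\frac N2)}{\Gamma(\frac{N-1}2)\,\Gamma(\frac{3N}2)}=\frac1{\sqrt3}\Big(1-\frac1{2N}+O(N^{-2})\Big).
$$

## 3. Discussion

By part i) of Theorem 2, the chi-square law gives the type I error of the test of Dolera et al. (2018) up to $C\sqrt M/n$, uniformly in the threshold and in $k$. Part ii) extends this to every test based on $\Xi$.

Their proof passes through the joint normality of the maximum likelihood estimators, and that statement fails in the range considered here. In the normal model, $M^{-1/2}\sum_i\sqrt{N_i}(\hat\sigma_i^2-\sigma^2)$ has bounded variance and a mean of order $-\sqrt{M/n}$. So the estimators do not merge with their Gaussian approximation once $M/n\to\infty$, whereas the LR statistics merge whenever $M=o(n^2)$.

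Our hypotheses are stronger than theirs. Some condition like A4) is needed for the rate: when testing that a coin is fair, the gaps in the support already make $\mathrm{LP}$ at least of order $n^{-1/2}$ for $M=1$. We have not tried to minimize the number of derivatives and moments. Growing $G$ and blocks of incomparable sizes are not covered.

The proofs borrow several ideas.

- Signed roots and parity are classical in the theory of Bartlett corrections (Barndorff-Nielsen and Hall, 1988; Bickel and Ghosh, 1990). Cramér's condition is derived from smoothness as in Bhattacharya and Ghosh (1978).
- Polynomial perturbations of Gaussian vectors are used for coupling by Davie (2014).
- Lemma 5 is a form of an inequality of Jayram (2009).
- Lemma 6 adapts the second-moment argument for random subset sums (Impagliazzo and Naor, 1996), and Lemma 9 is an asymptotic coupling in the sense of Hairer (2002).
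- Lemma 10 couples two conditional copies, as in filtering theory (Kleptsyna and Veretennikov, 2008; Douc, Moulines and Ritov, 2009), and exchanges them as in van den Berg (1993). Here the observation noise vanishes with $\varepsilon$, so a minorization uniform in $\varepsilon$ has to be extracted from the unobserved signs.

## 4. Proofs

The theorems rest on ten lemmas. Throughout, $c$ and $C$ denote positive constants that depend only on the fixed quantities, and $\varphi$ denotes a standard Gaussian density. We put $\|v\|_{C^1}=\sup|v|+\sup\|Dv\|$. We often use that translating a standard Gaussian vector by $u$ changes its law by at most $|u|$ in total variation. The first four lemmas are general.

**Lemma 3.** *Let $v:\mathbb R^l\to\mathbb R^l$ satisfy $\|v\|_{C^1}\le t\le1/(2l)$.*

*i) If $S$ has a $C^1$ density $g$, then $\mathrm{TV}(S+v(S),S)\le Ct\,(l+\int|\nabla g|)$.*

*ii) If $S$ is standard Gaussian, the density of $S+v(S)$ is at most $1+Clt$ times that of $\mathcal N(0,(1+t)\mathrm{Id})$.*

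**Proof of Lemma 3.** For $0\le s\le1$, the map $x\mapsto x+sv(x)$ is a diffeomorphism. Its Jacobian is $1+O(lt)$ and is at least $1/2$. The distance in i) equals
$$\tfrac12\int\big|g(x+v(x))\det(\mathrm{Id}+Dv(x))-g(x)\big|\,dx,$$
and $|g(x+v(x))-g(x)|\le t\int_0^1|\nabla g(x+sv(x))|\,ds$. A change of variables gives i). For ii), combine the Jacobian bound with $|x+v(x)|^2\le(1+t)(|x|^2+t)$. $\square$

For a vector field $V$, write $\operatorname{div}^*V(x)=x\cdot V(x)-\operatorname{div}V(x)$.

**Lemma 4.** *Given $J$, there is $C$ such that the following holds for $B\ge C$ and $0\le\varepsilon\le B^{-C}$. Let $\xi$ be standard Gaussian in $\mathbb R^l$, with $l\le B$. Let $V_1,\dots,V_J$ be polynomial vector fields of degree at most $J$, with coefficients bounded by $B$. Then the law of $\xi+\sum_j\varepsilon^jV_j(\xi)$ is the sum of a positive measure of mass at most $e^{-B}$ and a measure with density*
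$$\mathbf 1\{|y|\le B\}\Big(1+\sum_{j=1}^J\varepsilon^jp_j(y)+O(\varepsilon^{J+1}B^C)\Big)\varphi(y).$$
*The polynomials $p_j$ depend only on the $V_j$'s. They have degree at most $C$, coefficients bounded by $B^C$, and Gaussian mean zero. Moreover $p_1=\operatorname{div}^*V_1$, and $p_j-\operatorname{div}^*V_j$ depends only on $V_1,\dots,V_{j-1}$.*

**Proof of Lemma 4.** Put $F_\varepsilon=\mathrm{id}+\sum_j\varepsilon^jV_j$. On $\{|x|\le2B\}$, the $V_j$ and all their derivatives are bounded by a fixed power of $B$. So $F_\varepsilon$ is injective on this ball, moves points by less than one, and covers $\{|y|\le B\}$. The Gaussian mass outside $\{|x|\le2B,\ |F_\varepsilon x|\le B\}$ is at most $\mathsf P(|\xi|>B-1)\le e^{-B}$. The image of the remaining mass has density $g(\varepsilon,y)\varphi(y)$ on $\{|y|\le B\}$, where
$$g(\varepsilon,y)=\frac{\exp((|y|^2-|x|^2)/2)}{\det DF_\varepsilon(x)},\qquad x=F_\varepsilon^{-1}(y).$$
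Differentiate repeatedly, using $\partial_\varepsilon x=-(DF_\varepsilon)^{-1}\partial_\varepsilon F_\varepsilon$ and the trace formula for the derivative of $\log\det$. The first $J+1$ derivatives of $\log g$ in $\varepsilon$ are bounded by a fixed power of $B$. At $\varepsilon=0$ they are polynomials in $y$ with the stated bounds. Since $g(0,y)=1$, Taylor's formula gives the expansion.

The term $\varepsilon^jV_j$ changes $g$ by $\varepsilon^j\operatorname{div}^*V_j+O(\varepsilon^{j+1})$, which gives the last assertion. To see that the means vanish, keep the $V_j$ fixed, let $B$ be a small power of $1/\varepsilon$, and compare total masses as $\varepsilon\to0$. $\square$

**Lemma 5.** *Let $\mu$ and $\mu'$ be equivalent laws of a finite sequence. Let $h_i$ be the squared Hellinger distance between their conditional laws of the $i$-th term given the preceding ones. Then $\mathrm H^2(\mu,\mu')\le10\,\mathsf E_\mu\sum_ih_i$.*

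**Proof of Lemma 5.** Work under $\mu$, let $M$ be the length of the sequence, and put $\eta=\mathsf E\sum_ih_i$. Let $\omega_i$ be the square root of the likelihood ratio of the first $i$ terms. Then $\mathsf E[\omega_i\mid\text{past}]=\omega_{i-1}(1-h_i/2)$. Let $\tau$ be the first $i$ with $\omega_i>2$, or $M$ if there is none. Then $1-\mathsf E\omega_\tau\le\eta$ and $\mathsf E\omega_\tau^2=1$, so $\mathsf E(\omega_\tau-1)^2\le2\eta$. Since $x\le2(x-1)^2$ for $x>2$,
$$\mathsf E\omega_M\ge\mathsf E[\omega_\tau;\ \omega_\tau\le2]\ge1-5\eta .$$
Finally, $\mathrm H^2(\mu,\mu')=2-2\mathsf E\omega_M$. $\square$

The next lemma says that unknown signs smooth a sum down to extremely small scales.

**Lemma 6.** *Let $U$ be standard Gaussian in $\mathbb R^m$, and let $\Phi(u)=\sum_{a\le m}u_ab_a+e(u)$ take values in $\mathbb R^q$. Assume that*
$$\sum_ab_ab_a^{\top}=\mathrm{Id},\qquad |b_a|^2\le C/m,\qquad \|e\|_{C^1}\le m^{-2}.$$
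*Let $\gamma$ be an independent centred Gaussian vector whose covariance has its eigenvalues in $[\exp(-m^{1/4}),m^{-1}]$. Then, with $\gamma'$ an independent standard Gaussian vector,*
$$\mathrm{TV}\big((\operatorname{abs}U,\Phi(U)+\gamma),\ (\operatorname{abs}U,\gamma')\big)\le Cm^{-1/12}.$$

**Proof of Lemma 6.** We may assume that $m$ is large. Let $g$ be the conditional density of $\Phi(U)+\gamma$ given $\operatorname{abs}U$. Let $k$ be the density of the difference of two independent copies of $\gamma$. If $s,s'$ are independent uniform sign vectors, acting coordinatewise, then
$$\mathsf E\int g^2=\mathsf E\,k\big(\Phi(sU)-\Phi(s'U)\big).$$
The linear part $\mathcal B$ of $u\mapsto\Phi(su)-\Phi(s'u)$ satisfies $\mathcal B\mathcal B^\top=4\sum_{s_a\ne s_a'}b_ab_a^\top$. By Hoeffding's inequality, $\mathcal B\mathcal B^\top=2\,\mathrm{Id}+O(m^{-1/3})$ outside a set of pairs $(s,s')$ of probability $C\exp(-cm^{1/3})$. As $k\le C\exp(qm^{1/4}/2)$, the exceptional pairs contribute $O(1/m)$.

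For every other pair, $\mathcal B$ has a bounded right inverse. Hence $\Phi(sU)-\Phi(s'U)=\mathcal B(U+v(U))$ with $\|v\|_{C^1}\le Cm^{-2}$. By Lemma 3 ii), the density of this vector is at most $(4\pi)^{-q/2}+Cm^{-1/3}$. Since $k$ is a probability density, we get $\mathsf E\int g^2\le(4\pi)^{-q/2}+Cm^{-1/3}$.

Also $\int\varphi^2=(4\pi)^{-q/2}$, and $\mathsf E\int g\varphi=\mathsf E\varphi(\Phi(U)+\gamma)=(4\pi)^{-q/2}+O(m^{-1/2})$. Therefore $\mathsf E\int(g-\varphi)^2\le Cm^{-1/3}$. We conclude by Hölder's inequality:
$$\int(\varphi-g)_+\le\int\varphi^{1/2}|\varphi-g|^{1/2}\le C\Big(\int(\varphi-g)^2\Big)^{1/4}.\qquad\square$$

Lemmas 7–10 concern the model (1), under the assumptions of Theorem 1. This class of models is invariant under shifts and reversal of time, and all bounds are uniform over it. Put $q=r(G-1)$. We record two facts about the windows $1,\dots,L$.

**(L1)** For fixed $E_1,\dots,E_{G-1}$, the map $(E_G,\dots,E_{L+G-1})\mapsto(Z_1,\dots,Z_L)$ is an affine bijection. Call its linear part $\mathcal A$. If $G=1$, then $\mathcal A=\mathrm{Id}$. If $G\ge2$, one increases the $h$-th coordinate of $Z_i$ by one, leaving all other coordinates of $Z$ unchanged, by adding
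$$(\bar w_i/w_p)^{1/2}\big(\mathbf 1\{p\equiv i-1\}-\mathbf 1\{p\equiv i\}\big)\qquad(\text{congruences modulo }G) \tag{3}$$
to the $h$-th coordinate of $E_p$ for all $p\ge i+G-1$. Thus $\mathcal A^{-1}$ has bounded entries, and $\|\mathcal A^{-1}\|\le CL$.

**(L2)** Adding $(u_p)$ to $(E_p)$ leaves every $Z_i$ unchanged exactly when $(\sqrt{w_p}\,u_p)$ is $G$-periodic with sum zero over a period. These *null sequences* form a space of dimension $q$. Any $G-1$ consecutive terms can be prescribed freely, and they bound all other terms up to a constant factor.

For an interval $I$ of windows, let $u_I$ be the density of $(Y_i^\varepsilon)_{i\in I}$ with respect to the law of $(Y_i^0)_{i\in I}$. Both laws have positive Lebesgue densities on the orthant.

**Lemma 7.** *There are $a\in(0,1)$ and functions $s_I$ of $(y_i)_{i\in I}$, independent of $\varepsilon$, with $\|s_I\|_{L^4(\mu^0)}\le C|I|^C$ and the following property. If $\varepsilon$ is small and $|I|\le\varepsilon^{-a}$, then $\|s_I\|_{L^4(\mu^0)}\le\varepsilon^{-1/2}$, and*
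$$u_I=1+\varepsilon^2s_I+O(\varepsilon^{5/2}),\qquad|s_I|\le\varepsilon^{-1/2},$$
*outside a set of probability at most $\varepsilon^{10}$ under both $\mu^0$ and $\mu^\varepsilon$.*

**Proof of Lemma 7.** Let $\xi$ collect all the $\xi_p$ and $\zeta_i$ that enter the windows of $I$. By (L1),
$$R^\varepsilon_I(\xi)=Z_I\Big(\xi+\sum_k\varepsilon^kV_k(\xi)\Big),$$
where $V_k$ is obtained by applying $\mathcal A^{-1}$ to the coefficient of $\varepsilon^k$ in (1). The dimension of $\xi$ and the coefficients of the $V_k$ are $O(|I|)$. Apply Lemma 4 with $B=C\varepsilon^{-a}$, and put $s_I=\mathsf E[p_2(\xi)\mid Y_I^0]$. The moment bounds follow if $a$ is small.

Since $V_1$ is even, $p_1$ is odd. Since $Y_I^0$ is an even function of $\xi$, we have $\mathsf E[p_1(\xi)\mid Y_I^0]=0$. Taking conditional expectations in Lemma 4 gives
$$u_I=1+\varepsilon^2s_I+O(\varepsilon^3B^C)+z,\qquad\|z\|_{L^1(\mu^0)}\le B^Ce^{-B/2}.$$
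Likewise, $|s_I|\le B^C$ up to an error with the same $L^1$ bound. For small $a$, Markov's inequality gives the assertions outside a set $\mathcal N$ whose $\mu^0$-probability is smaller than any power of $\varepsilon$. Lemma 4 also gives $\mu^\varepsilon(\mathcal N)\le2\mu^0(\mathcal N)+e^{-B}$. $\square$

In Lemmas 8 and 9, let $G\ge2$. The *state* $W_i=(\xi_{i+1},\dots,\xi_{i+G-1})$ consists of the blocks shared by the windows up to $i$ and the windows after $i$. Its *active part* is $(E_{i+1},\dots,E_{i+G-1})\in\mathbb R^q$. The *blurred state* $W_i(\sigma)$ is obtained by adding an independent $\mathcal N(0,\sigma^2\mathrm{Id})$ vector to the active part.

**Lemma 8.** *There is $C_1$ such that, for $0\le\varepsilon\le L^{-C_1}$ and $\exp(-L^{1/60})\le\sigma\le1/L$,*
$$\mathrm{TV}\Big(\big(W_0,Y_1^\varepsilon,\dots,Y_L^\varepsilon,W_L(\sigma)\big),\ \big(W_0,Y_1^0,\dots,Y_L^0,W_L(1/L)\big)\Big)\le CL^{-c}.$$

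**Proof of Lemma 8.** We may assume that $L$ is large. It suffices to show that the first law is within $CL^{-c}$ of a law that depends on neither $\varepsilon$ nor $\sigma$. Let $\mathcal F$ be generated by $W_0$, all the $E_p'$ and all the $\zeta_i$. The vector $\mathbf e=(E_G,\dots,E_{L+G-1})$ is independent of $\mathcal F$.

*Step 1: moving the perturbation to the final state.* Multiply $R^\varepsilon-Z$ by a smooth cutoff that equals one when $|(\xi,\zeta)|\le L$ and zero when $|(\xi,\zeta)|\ge2L$. This changes $R^\varepsilon$ with probability at most $e^{-L}$.

Given $\mathcal F$, (L1) shows that $R^\varepsilon=Z+v(Z)$ with $\|v\|_{C^1}\le\varepsilon L^C$. The active part of $W_L$ is an affine function $\omega(Z)$. Inverting $\mathrm{id}+v$, we can write it as $\omega(R^\varepsilon)+e_0(R^\varepsilon)$, with $\|e_0\|_{C^1}\le\varepsilon L^C$. The conditional density $g$ of $Z$ satisfies $\int|\nabla g|\le L^C$. By Lemma 3 i), we may therefore replace $R^\varepsilon$ by $Z$ at a cost $\varepsilon L^C$. It remains to study, jointly with $\mathcal F$, the pair
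$$\big(\operatorname{abs}Z,\ \omega(Z)+e_0(Z)+\sigma\gamma_0\big), \tag{4}$$
where $\gamma_0$ is an independent standard Gaussian vector.

*Step 2: planting small coordinates.* Put $\delta=L^{-2/3}$ and $m=Gr\lfloor L^{1/12}\rfloor$. Call $\alpha=(i,h)$ a candidate if $h\le r$, $G\le i\le L-G$ and $i\equiv G$ modulo $G+1$. The candidate windows are disjoint and avoid $W_0$. Hence the corresponding coordinates of $Z$ are $Z_\alpha=v_\alpha\cdot\mathbf e$, with orthonormal vectors $v_\alpha$.

The *type* of $(i,h)$ is $(i\bmod G,h)$. Choose $m$ disjoint sets of $B\ge cL/m$ candidates, each set of a single type, with equally many sets of each type.

Change the law of $\mathbf e$ as follows. Select one index uniformly from each set, and give the selected components $v_\alpha\cdot\mathbf e$ variance $\delta^2$ instead of one. Let $\psi$ be the density of $\mathcal N(0,\delta^2)$ with respect to $\mathcal N(0,1)$. The density of the new law with respect to the old one is the product, over the sets, of $B^{-1}\sum_\alpha\psi(Z_\alpha)$. Since $\int\psi^2\varphi\le1/\delta$, its second moment is at most $(1+(B\delta)^{-1})^m$. The change thus costs at most $C(m^2/(L\delta))^{1/2}\le CL^{-1/12}$.

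Condition on the selection. From now on, sums run over the selected indices. We have $\mathbf e=\mathbf e^\circ+\delta\sum U_\alpha v_\alpha$. Here $\mathbf e^\circ$ is standard Gaussian on the orthogonal complement of the selected $v_\alpha$, and $U$ is an independent standard Gaussian vector.

Let $\mathbf 1_\alpha$ be the coordinate vector of index $\alpha$. The vector $\mathcal A^{-1}\mathbf 1_\alpha-v_\alpha$ lies in that complement and has norm $O(\sqrt L)$. Replacing every $v_\alpha$ by $\mathcal A^{-1}\mathbf 1_\alpha$ is therefore, given $U$, a translation of $\mathbf e^\circ$. It costs at most $C\delta\sqrt{mL}\le CL^{-1/8}$. After this replacement,
$$Z=Z^\circ+\delta\sum U_\alpha\mathbf 1_\alpha,\qquad\omega(Z)=\omega(Z^\circ)+\delta\sum U_\alpha\lambda_\alpha .$$
The vector $Z^\circ$ vanishes at the selected indices, $U$ is independent of $(\mathcal F,Z^\circ)$, and $\lambda_\alpha$ is the vector (3) restricted to $L<p<L+G$.

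*Step 3: using the signs.* Put $\Gamma=\sum\lambda_\alpha\lambda_\alpha^\top$. For $x=(x_p)_{L<p<L+G}\in\mathbb R^q$, define $z_{p\bmod G}=x_p/\sqrt{w_p}$ and $z_{L\bmod G}=0$. Since all types occur equally often,
$$x^\top\Gamma x\ge cm\sum_{j\bmod G}|z_{j-1}-z_j|^2\ge cm|x|^2 .$$
Also $\|\Gamma\|\le Cm$. Conditionally on $\mathcal F$, $Z^\circ$ and the selection, apply Lemma 6 with
$$b_\alpha=\Gamma^{-1/2}\lambda_\alpha,\qquad e(U)=\delta^{-1}\Gamma^{-1/2}e_0(Z),\qquad\gamma=\sigma\delta^{-1}\Gamma^{-1/2}\gamma_0 .$$
The bound on $e$ holds if $C_1$ is large. The covariance of $\gamma$ has its eigenvalues in $[\sigma^2,L^{-2/3}]$, which lies in the required range. As $\operatorname{abs}Z$ depends on $U$ only through $\operatorname{abs}U$, the pair (4) is within $Cm^{-1/12}$ of
$$\big(\operatorname{abs}Z,\ \omega(Z^\circ)+\delta\Gamma^{1/2}\gamma'\big).$$
The joint law of this pair and $\mathcal F$ involves neither $\varepsilon$ nor $\sigma$. $\square$

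Let $\Lambda_L(x)$ be the law of $(Y_1^0,\dots,Y_L^0,W_L(1/L))$ given that $W_0$ has active part $x$.

**Lemma 9.** *For every $\eta>0$ there are $\beta>0$ and $L_*$ such that $\mathrm{TV}(\Lambda_L(x),\Lambda_L(0))\le\eta$ whenever $|x|\le\beta$ and $L\ge L_*$.*

**Proof of Lemma 9.** Only active parts matter here. Consider two runs of $l$ windows, started from $x$ and $x'$. Translate the first by the null sequence that begins with $x'-x$. By (L2), this gives a coupling that fails with probability at most $C\sqrt l\,|x-x'|$. When it succeeds, the $Z_i$ agree and the final states differ by a deterministic vector of norm at most $C|x-x'|$. The blurring absorbs this difference, so
$$\mathrm{TV}(\Lambda_l(x),\Lambda_l(x'))\le Cl\,|x-x'|. \tag{5}$$

Fix a large $l_0$. For $L\ge G+3l_0$, write $L=G+l_0+\dots+l_t$, where $l_j=2^jl_0$ for $j<t$ and $2^tl_0\le l_t<3\cdot2^tl_0$. We couple the runs started from $x$ and from $0$ in successive stages of these lengths. After a failure they continue independently, so each run always has its correct law.

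On the first $G$ windows, use the translation above. If $\beta$ is small in terms of $l_0$, then outside probability $C\beta$ the observations agree and the states are within $l_0^{-2}$. At the start of every later stage, the state of each run is marginally standard Gaussian.

Suppose that stage $j$ starts with states within $l_j^{-2}$. Put $\sigma_j=l_j^{-4}$ for $j<t$, and $\sigma_t=1/L$. Couple maximally the observations of this stage together with its final state blurred at level $\sigma_j$. Then draw the remaining variables of each run from their conditional law.

By Lemma 8 with $\varepsilon=0$, changing the blurring level from $\sigma_j$ to $1/l_j$ costs at most $Cl_j^{-c}$ for each run, on average over its Gaussian initial state. At level $1/l_j$ we can use (5). So stage $j$ is the first to fail with probability at most $Cl_j^{-c}+C/l_j$.

If the stage succeeds and $j<t$, the true final states differ by at most $\sigma_j(|\gamma|+|\gamma'|)$, where $\gamma$ and $\gamma'$ are standard Gaussian. This exceeds $l_{j+1}^{-2}$ with probability at most $Cl_j^{-2}$, and we count that event as a failure too. The total failure probability is at most $C\beta+Cl_0^{-c}$. Choose first $l_0$ and then $\beta$. $\square$

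For a law $\mu$ of $(Y_1,\dots,Y_i)$ and $L<i$, put
$$\Delta_{i,L}(\mu)=\mathsf E_\mu\,\mathrm{TV}\big(\mu(Y_i\in\cdot\mid Y_1,\dots,Y_{i-1}),\ \mu(Y_i\in\cdot\mid Y_{i-L},\dots,Y_{i-1})\big).$$
This is the distance from $\mu$ to the law obtained by redrawing $Y_i$ given its $L$ predecessors. The mean distance between corresponding conditional laws of $\mu$ and $\mu'$ is at most $2\,\mathrm{TV}(\mu,\mu')$. Consequently,
$$|\Delta_{i,L}(\mu)-\Delta_{i,L}(\mu')|\le4\,\mathrm{TV}(\mu,\mu'). \tag{6}$$

**Lemma 10.** *Let $a$ be as in Lemma 7. If $\varepsilon$ is small and $\varepsilon^{-a}/3\le L<i\le\varepsilon^{-4}$, then $\Delta_{i,L}(\mu^\varepsilon)\le\varepsilon^{10}$ and $\Delta_{i,L}(\mu^0)\le\varepsilon^{10}$.*

**Proof of Lemma 10.** For $G=1$ both quantities vanish, so let $G\ge2$. Put $\eta=10^{-3}$, take $\beta$ from Lemma 9, and set
$$l=\lfloor\varepsilon^{-\min\{a/2,\,1/C_1\}}\rfloor,\qquad\sigma=\varepsilon^{K+20}.$$
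For small $\varepsilon$, Lemma 8 applies to $l$ windows with these values of $\varepsilon$ and $\sigma$.

*Step 1: an observable event that makes the states small.* Consider $l'$ consecutive windows. Let $\mathcal E$ be the event that all coordinates of their observations are at most $\tau$.

First let $\varepsilon=0$. The vector of the $E_p$ entering these windows is the sum of two independent parts: its projection on the null sequences, and a linear function of the $Z_i$. The projection has expected squared norm $q$. By (L2), any $G-1$ consecutive terms carry at most a fraction $C/l'$ of this squared norm. By (L1), the second part has norm at most $C(l')^{3/2}\tau$ on $\mathcal E$.

We can therefore fix $l'$ large, and then $\tau$ small, so that given $\mathcal E$ both end states have active parts of norm at most $\beta$ with probability at least $1-\eta$. Moreover $\mathsf P(\mathcal E)\ge2c_0$ for a constant $c_0>0$. Now $R_j^\varepsilon-Z_j\to0$ in probability, uniformly over the models, and the coordinates of $Z_j$ are standard normal. So for small $\varepsilon$ the same statements hold with $1-2\eta$ and $c_0$.

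*Step 2: cuts.* A *cell* consists of $l$ left windows, $l'$ middle windows and $l$ right windows. The event $\mathcal E$ now refers to the middle observations $Y_{\rm mid}$. Let $\mathcal L$ consist of the blurred initial state of the cell and its left observations. Let $\mathcal R$ consist of its right observations and its blurred final state. Both states are blurred at level $\sigma$.

Let $\mathcal M$ collect the Gaussian variables entering the middle windows. Given $\mathcal M$, the vectors $\mathcal L$ and $\mathcal R$ are independent, and the law of each depends only on the adjacent end state of the middle part. Apply Lemmas 8 and 9 in both directions of time, together with Step 1. They give non-random laws $\lambda^-$ and $\lambda^+$, namely the two versions of $\Lambda_l(0)$, such that
$$\mathsf E\big[\mathrm{TV}(\operatorname{law}(\mathcal L\mid\mathcal M),\lambda^-)+\mathrm{TV}(\operatorname{law}(\mathcal R\mid\mathcal M),\lambda^+)\ \big|\ \mathcal E\big]\le6\eta+Cl^{-c}/c_0\le7\eta . \tag{7}$$

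Let $g^\pm_{\mathcal M}$ be the densities, with respect to $\lambda^\pm$, of the absolutely continuous parts of these conditional laws, truncated at one. Then $\int(1-g^\pm_{\mathcal M})\,d\lambda^\pm$ are the two distances in (7). Put $g^\pm_y=\mathsf E[g^\pm_{\mathcal M}\mid Y_{\rm mid}=y]$. Since $st\ge s+t-1$ on $[0,1]^2$, the law of $(\mathcal L,\mathcal R)$ given $Y_{\rm mid}=y$ dominates the product measure
$$0.9\,\big(\mathbf 1\{g_y^-\ge0.95\}\lambda^-\big)\otimes\big(\mathbf 1\{g_y^+\ge0.95\}\lambda^+\big). \tag{8}$$
By (7) and Markov's inequality, the mean mass of (8) given $\mathcal E$ is at least $0.9(1-140\eta)>3/4$.

On $\mathcal E$, use an independent uniform variable to declare the cell *cut*, with probability equal to the density of (8) with respect to that conditional law, evaluated at $(\mathcal L,\mathcal R)$. Cuts occur only on $\mathcal E$, and $\mathsf P(\text{cut})\ge\frac34\mathsf P(\mathcal E)$. Given a cut and all the observations of the cell, its two blurred end states are independent.

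*Step 3: joining the cells.* Place $t\asymp\varepsilon^{-a/2}$ adjacent cells among the windows $i-L,\dots,i-1$. At each of their $t+1$ boundaries, draw a new state $W'$ from the conditional law of $W$ given $W(\sigma)$. Let the windows to the right of that boundary use $W'$ in place of $W$. Call $\tilde\mu$ the resulting law of the observations.

Each cell keeps its law, and the sequence of cells is $1$-dependent. Given a blurred boundary state, the variables on its two sides are now independent. The modification moves the vector $R^\varepsilon$ by at most $Ct\sigma$ in mean, and it does not involve the $\zeta_j$. Conditioning on everything except the $\zeta_j$, we obtain
$$\mathrm{TV}(\tilde\mu,\mu^\varepsilon)\le Ct\sigma\varepsilon^{-K}\le C\varepsilon^{19}. \tag{9}$$

Define the cuts in the modified process. The variables $\mathbf 1\{\text{cut}\}-\frac12\mathbf 1_{\mathcal E}$ have mean at least $c_0/4$. Apply Hoeffding's inequality to the odd and to the even cells. Outside probability $2e^{-ct}$, more than half of the cells in which $\mathcal E$ occurs are cut.

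*Step 4: exchanging two copies.* Take two copies of the modified process that are conditionally independent given $\mathcal Y=(Y_{i-L},\dots,Y_{i-1})$. Retain only their observations, blurred boundary states and cuts. The cells in which $\mathcal E$ occurs are the same for both copies. So, outside probability $4e^{-ct}$, some cell is cut in both.

Given $\mathcal Y$ and a cut in a specified cell, the variables on the two sides of that cell are independent. Whether a common cut is the first one depends only on the variables to its left. Hence exchanging the two copies to the right of their first common cut preserves their joint law.

When this exchange takes place, the first copy keeps its own $Y_1,\dots,Y_{i-L-1}$ and receives $Y_i$ from the second copy. The latter is a redrawing of $Y_i$ given $\mathcal Y$. Thus $\Delta_{i,L}(\tilde\mu)\le4e^{-ct}$. By (6) and (9), $\Delta_{i,L}(\mu^\varepsilon)\le C\varepsilon^{19}$.

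Finally, apply this bound to the model in which all the $Q_{j,k}$ vanish. By (L1), removing the noise $\varepsilon^K\zeta_j$ from its first $i$ windows costs at most $C\varepsilon^Ki^{3/2}\le C\varepsilon^{14}$. The bound for $\mu^0$ follows from (6). $\square$

The last two lemmas concern the LR statistics, in the setting of Theorem 2 and with $M\le n^2$. We say that an event is *overwhelming* if it fails with probability $O(n^{-k})$ for every $k$.

**Lemma 11.** *For every $k$, the data can be coupled with a model satisfying the assumptions of Theorem 1, with $\varepsilon=n^{-1/2}$ and $w_p=n_p/n$, so that*
$$\mathsf P\Big(\max_{i\le M}\big|\Xi_i-|R_i^\varepsilon|^2\big|>n^{-k}\Big)\le Cn^{-k}.$$
*The numbers $D,J,K,C$ do not depend on $M$, $n$ or the $n_p$.*

**Proof of Lemma 11.** *Step 1: a smooth signed root.* Choose local coordinates $\theta=(\psi,\tau)\in\mathbb R^r\times\mathbb R^{d-r}$ in which $\theta_0=0$, $\Theta_0=\{\psi=0\}$ and the Fisher information is the identity. The span in A4) does not depend on the coordinates. Fix a large $J_0$, and let the basis $y$ begin with the $d$ components of the score.

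For a window of size $N$, put
$$T=\frac1N\sum_jy(X_j),\qquad\ell_N(\theta)=\frac1N\sum_j\big(\ell(X_j;\theta)-\ell(X_j;0)\big).$$
The Taylor polynomial of $\ell_N$ of degree $J_0$ is $\lambda(\theta,T)$, for a fixed polynomial $\lambda$. It satisfies $\nabla_\theta\lambda(0,t)=(t_1,\dots,t_d)$ and $\nabla^2_\theta\lambda(0,0)=-\mathrm{Id}$.

By A1) and Rosenthal's inequality, the following event is overwhelming: in every window,
$$|T|\le N^{-2/5},\quad\text{and the derivatives of $\ell_N$ up to order $J_0+1$ are bounded by $C$ near $0$.} \tag{10}$$
On this event, $\ell_N$ and $\lambda(\cdot,T)$ have Hessians at most $-\frac12\mathrm{Id}$ on a fixed small ball. Their maximizers over this ball, with or without the constraint $\psi=0$, have norm at most $N^{-1/3}$. Let $\Xi^\circ$ be the LR statistic with both suprema restricted to the ball. By A3), the event that $\Xi_i=\Xi_i^\circ$ for all $i$ is overwhelming.

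By the implicit function theorem, the local profile $\pi(\psi,t)=\max_\tau\lambda(\psi,\tau,t)$ and its maximizer $\hat\psi(t)$ are smooth near the origin. Taylor's formula gives
$$2\big(\pi(\hat\psi,t)-\pi(0,t)\big)=\hat\psi^\top B(t)\hat\psi,\qquad B(t)=-2\int_0^1(1-s)\,\nabla^2_\psi\pi\big((1-s)\hat\psi,t\big)\,ds .$$
Since $B(0)=\mathrm{Id}$, the function $\rho(t)=B(t)^{1/2}\hat\psi(t)$ is smooth near $0$, and $\rho(t)=(t_1,\dots,t_r)+O(|t|^2)$. On (10),
$$\big|\Xi^\circ-N|\rho(T)|^2\big|\le CN^{1-J_0/3}. \tag{11}$$
Let $\rho_j$ be the homogeneous term of degree $j+1$ in the Taylor series of $\rho$. Then (11) remains true when $\sqrt N\rho(T)$ is replaced by
$$\sum_{j=0}^{J_0}N^{-j/2}\rho_j(\sqrt N\,T). \tag{12}$$

*Step 2: coupling the block sums.* We use the Edgeworth expansion under Cramér's condition (Bhattacharya and Rao, 1976, Theorem 20.1 and its corollaries), in the following form. Suppose that $y(X)$ is centred, has identity covariance and all moments, and satisfies the condition in A4). Then there are polynomials $\pi_j$ of Gaussian mean zero, with $\pi_1$ odd, such that for every $k_1$, uniformly over cubes $\mathcal C$,
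$$\mathsf P\Big(N^{-1/2}\sum_{j\le N}y(X_j)\in\mathcal C\Big)=\int_{\mathcal C}\Big(1+\sum_{j\le k_1}N^{-j/2}\pi_j\Big)\varphi+o(N^{-k_1/2}).$$

The operator $\operatorname{div}^*\nabla$ multiplies Hermite polynomials of degree $j$ by $j$. It is therefore invertible on polynomials of mean zero, and it preserves parity. So we can choose $V_1,\dots,V_{k_1}$ successively in Lemma 4 to obtain $p_j=\pi_j$ for $j\le k_1$, with $V_1$ even. Taking $B$ to be a small power of $N$, we see that $\xi+\sum_jN^{-j/2}V_j(\xi)$ has the same expansion.

Given an integer $k_2$, divide $[-N,N]^D$ into cubes of side $N^{-k_2}$. If $k_1$ is large, the errors over all cubes add up to $O(N^{-k_2})$, and so do the masses outside. The two vectors can thus be coupled to lie in the same cube, outside probability $O(N^{-k_2})$. Do this independently for each block. We obtain independent standard Gaussian vectors $\xi_p$ such that, for each $p$,
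$$n_p^{-1/2}\sum_{\text{block }p}y(X_j)=\xi_p+\sum_jn_p^{-j/2}V_j(\xi_p)+O(n^{-k_2}) \tag{13}$$
outside probability $O(n^{-k_2})$.

In window $i$, the vector $\sqrt{N_i}\,T_i$ is the sum of the left sides of (13) with coefficients $(w_p/\bar w_i)^{1/2}$. Substitute the right sides, without the remainders, into (12), and add $\varepsilon^K\zeta_i$. The result has the form (1), with bounded degrees and coefficients. Its term of order $\varepsilon$ is a linear combination of coordinates of the $V_1(\xi_p)$ plus a quadratic form coming from $\rho_1$. It is therefore even.

The event that all normalized block sums and all $\zeta_i$ have norm at most $n$ is overwhelming. Hence, outside probability $O(n^{2-k_2})$,
$$\max_i\big|\Xi_i-|R_i^\varepsilon|^2\big|\le C\big(n^{1-J_0/3}+n^{J_0+1-k_2}+n^{2-K/2}\big).$$
Choose first $J_0$, and then $k_2$ and $K$, large enough. $\square$

**Lemma 12.** *Assume A1)–A3) and A5). Then A4) holds. Moreover, there is $k_0$ such that, for every $z\in\mathbb R^M$ with $\max_i|z_i|\le n^{-k_0}$,*
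$$\mathrm{TV}(\Xi+z,\Xi)+\mathrm{TV}(\chi+z,\chi)\le C/n .$$

**Proof of Lemma 12.** We use Step 1 of the preceding proof, which did not require Cramér's condition. No non-zero linear combination of the $y_j$ is constant, and $\mathbb X$ is connected. So the partial derivatives of $y$, taken at all points of $\mathbb X$, span $\mathbb R^D$. It follows that $(x_1,\dots,x_D)\mapsto s=\sum_jy(x_j)$ is a submersion at some point. Near that point, complete $s$ to a chart $(s,s')$.

The density $f(\cdot;\theta_0)$ is positive and continuous. Hence the law of $D$ observations has a component of positive weight, compactly supported in the chart, under which $s$ and $s'$ are independent and $s$ has a smooth density. This implies A4), by the Riemann–Lebesgue lemma. Take the supports so small that the support of $s$ lies in an open ball $O$ with $\overline O\times\operatorname{supp}s'$ inside the chart.

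Split each block into $D$-tuples, ignoring any remainder. The event that every block contains a tuple drawn from this component is overwhelming. Let $S=(S_1,\dots,S_P)$ be the $s$-coordinates of the first such tuple in each block, and condition on everything else.

As $S$ varies in $O^P$, the quantities in (10) change by $O(1/n)$. So, for an overwhelming set of conditioning values, (10) holds throughout $O^P$ with doubled constants. We claim that
$$e_i(S)=\Xi_i^\circ-N_i|\rho(T_i)|^2$$
then has $C^1$ norm at most $Cn^{1-J_0/3}$ on $O^P$. Its values are bounded by (11).

For the gradient, recall that the derivative of a maximum is the derivative of the objective at the maximizer. The function $\theta\mapsto\nabla_S(N_i\ell_{N_i}(\theta))$ has bounded derivatives, because it involves at most $GD$ observations, all in a compact set. Its Taylor polynomial is $\nabla_S(N_i\lambda(\theta,T_i))$. By strong concavity, corresponding maximizers of $\ell_{N_i}$ and $\lambda(\cdot,T_i)$ differ by $O(n^{-J_0/3})$, and they have norm $O(n^{-1/3})$. This proves the claim.

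Let $\vartheta$ be a smooth function equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. The map $t\mapsto(\rho(t),t_{r+1},\dots,t_D)$ is a chart near $0$. Let $T_i'$ have the same last $D-r$ coordinates as $T_i$ and satisfy
$$\rho(T_i')=\rho(T_i)\Big(1+\frac{(e_i+z_i)\,\vartheta(n^4|\rho(T_i)|)}{N_i|\rho(T_i)|^2}\Big)^{1/2}.$$
As in (L1), solve $v_i+\dots+v_{i+G-1}=N_i(T_i'-T_i)$ for $i\le M$, with $v_1=\dots=v_{G-1}=0$. Multiply $v$ by a product of cutoffs, supported in $O^P$ and equal to one on the support of $S$. Each of these operations loses only a fixed power of $n$. Thus
$$\|v\|_{C^1}\le Cn^{C_0}\big(n^{1-J_0/3}+n^{-k_0}\big),$$
with an exponent $C_0$ independent of $J_0$ and $k_0$. For large $J_0$ and $k_0$, Lemma 3 i) gives $\mathrm{TV}(S+v(S),S)\le C/n$.

Put $F(S)=(N_i|\rho(T_i)|^2)_{i\le M}$. By construction, $F(S+v(S))=\Xi^\circ+z$ unless $|\rho(T_i)|<n^{-4}$ for some $i$. Given the other coordinates of $S$, the vector $T_i$ is a translate of $S_i/N_i$, so $\rho(T_i)$ has a density bounded by $Cn^r$. The exceptional event therefore has probability at most $CMn^{-3}\le C/n$.

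Hence the conditional law of $\Xi^\circ+z$ is within $C/n$ of that of $F(S)$. This holds also for $z=0$, and the bound for $\Xi$ follows. For $\chi$, repeat the construction with $S=(E_p)$, with $Z_i$ in place of $\sqrt{N_i}\rho(T_i)$, and with $e_i=0$. No cutoff in $S$ is needed in that case. $\square$

We now prove the two theorems.

**Proof of Theorem 1.** We may assume that $\varepsilon$ is small and $M\le\varepsilon^{-4}$. For $0\le L<i$, let $p^\varepsilon_{i,L}$ be the conditional density of $Y_i$ given its $L$ predecessors under $\mu^\varepsilon$. Put
$$d_{i,L}=s_{[i-L,i]}-s_{[i-L,i-1]},$$
with $s_\emptyset=0$ and $u_\emptyset=1$. By Lemma 7, if $L+1\le\varepsilon^{-a}$, then
$$\frac{p^\varepsilon_{i,L}}{p^0_{i,L}}=\frac{u_{[i-L,i]}}{u_{[i-L,i-1]}}=1+\varepsilon^2d_{i,L}+O(\varepsilon^{5/2}) \tag{14}$$
outside a set $\mathcal N_{i,L}$ of probability at most $2\varepsilon^{10}$ under both laws.

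We first show that
$$\sup_{i,L}\|d_{i,L}\|_{L^2(\mu^0)}\le C. \tag{15}$$
The $d_{i,L}$ do not depend on $\varepsilon$, so we may study them at any convenient value of this parameter. Let $L$ be large, let $L\le L'\le\min\{2L,i-1\}$, and use the value $\delta=(3L)^{-1/a}$.

Lemma 10, applied to the windows $i-L',\dots,i$, gives
$$\mathsf E_{\mu^\delta}\big|p^\delta_{i,L}/p^\delta_{i,L'}-1\big|\le2\delta^{10},\qquad\mathsf E_{\mu^0}\big|p^0_{i,L}/p^0_{i,L'}-1\big|\le2\delta^{10}.$$
By Lemma 7, $u_{[i-L',i]}\ge1/2$ outside $\mu^0$-probability $\delta^{10}$. So, by Markov's inequality, both ratios equal $1+O(\delta^3)$ outside $\mu^0$-probability $C\delta^7$. Comparing (14) for $L$ and $L'$, we find that $|d_{i,L}-d_{i,L'}|\le C\delta^{1/2}$ outside $\mu^0$-probability $C\delta^7$. On the exceptional set we use the $L^4$ bound of Lemma 7. This yields
$$\|d_{i,L}-d_{i,L'}\|_{L^2(\mu^0)}\le C\delta^{1/2}\le CL^{-1/(2a)}.$$
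These errors are summable as $L$ is repeatedly halved, and bounded values of $L$ are covered by Lemma 7. This proves (15).

Return to the given $\varepsilon$, and put $L_i=\min\{i-1,\lfloor\varepsilon^{-a}/2\rfloor\}$. Let $\bar\mu$ be the law with successive conditional densities $p^\varepsilon_{i,L_i}$. Coupling one term at a time and using Lemma 10, we get $\mathrm{TV}(\mu^\varepsilon,\bar\mu)\le M\varepsilon^{10}$.

For $L=L_i$, the first equality in (14) shows that
$$\mathsf E_{\mu^0}\big[p^\varepsilon_{i,L}/p^0_{i,L};\ \mathcal N_{i,L}\big]\le\mu^0\big(u_{[i-L,i-1]}<\tfrac12\big)+2\mu^\varepsilon(\mathcal N_{i,L})\le C\varepsilon^{10}.$$
Together with (14) and (15), this gives
$$\mathsf E_{\mu^0}\mathrm H^2(p^0_{i,L},p^\varepsilon_{i,L})=\mathsf E_{\mu^0}\Big(\sqrt{p^\varepsilon_{i,L}/p^0_{i,L}}-1\Big)^2\le C\varepsilon^4 .$$
Lemma 10 also gives $\mathsf E_{\mu^0}\mathrm H^2(p^0_{i,i-1},p^0_{i,L})\le2\varepsilon^{10}$. By the triangle inequality and Lemma 5, $\mathrm H^2(\mu^0,\bar\mu)\le CM\varepsilon^4$. Since $\mathrm H^2(\mu^\varepsilon,\bar\mu)\le2M\varepsilon^{10}$, the theorem follows. $\square$

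**Proof of Theorem 2.** For $M>n^2$ the upper bounds are trivial. The lower bound then follows from the case $M=n^2$, because projection on the first $n^2$ coordinates does not increase $\mathrm{LP}$. So let $M\le n^2$, and put $t=\sqrt M/n\in[1/n,1]$.

Take $k\ge6$ in Lemma 11 and put $\Xi'=(|R_i^\varepsilon|^2)_{i\le M}$. By Theorem 1,
$$\mathrm H(\Xi',\chi)\le Ct. \tag{16}$$
Hence $\Xi$ and $\chi$ can be coupled so that
$$\mathsf P\Big(\max_i|\Xi_i-\chi_i|>n^{-k}\Big)\le Ct. \tag{17}$$

*i)* Outside the event in (17) we have $|\Xi-\chi|\le n^{-5}$, so $\mathrm{LP}(\Xi,\chi)\le Ct$. Outside that event, the two patterns of exceedances can differ only if $|\chi_i-c_i|\le n^{-6}$ for some $i$. The $\chi_r^2$ distribution function is Hölder continuous of order $1/2$. So this happens with probability at most $CMn^{-3}\le Ct$.

*ii)* Take also $k\ge k_0+3$. Let $z$ be uniform on $[-n^{-k_0},n^{-k_0}]^M$ and independent of everything else. By (17),
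$$\mathrm{TV}(\Xi+z,\chi+z)\le Ct+Mn^{k_0-k}\le Ct .$$
By Lemma 12, removing $z$ from both vectors costs at most $C/n\le Ct$.

*iii)* We may assume that $b>0$ and that $g$ is $1$-Lipschitz. The function
$$\Psi(x)=M^{-1/2}\sum_{i\le M}\big(g(x_i)-\mathsf Eg(\chi_r^2)\big)$$
is $1$-Lipschitz on $\mathbb R^M$, and $\mathsf E\Psi(\chi)=0$. Since $Gn\le N_i\le G\kappa n$, condition (2) and Lemma 11 give $c_1t\le\mathsf E\Psi(\Xi')\le Ct$ for large $n$, with $c_1>0$. Under both $\Xi'$ and $\chi$, the summands of $\Psi$ are bounded and $(G-1)$-dependent. Hence $\mathsf E\Psi(\Xi')^4+\mathsf E\Psi(\chi)^4\le C$.

Let $\Psi_A=\max\{-A,\min\{A,\Psi\}\}$ and $F=\Psi-\Psi_A$, so that $F^2\le\Psi^4/A^2$. By the Cauchy–Schwarz inequality and (16),
$$|\mathsf EF(\Xi')-\mathsf EF(\chi)|\le\mathrm H(\Xi',\chi)\big(2\mathsf EF(\Xi')^2+2\mathsf EF(\chi)^2\big)^{1/2}\le Ct/A .$$
Fix $A$ so large that the right side is at most $c_1t/3$. By Lemma 11, replacing $\Xi'$ by $\Xi$ changes the mean of $\Psi_A$ by $O(n^{-5})$. Thus, for large $n$,
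$$\mathsf E\Psi_A(\Xi)-\mathsf E\Psi_A(\chi)\ge c_1t/2 .$$
The function $\Psi_A$ is $1$-Lipschitz and bounded by $A$. By Strassen's coupling characterization of $\mathrm{LP}$, the left side is at most $(2A+1)\,\mathrm{LP}(\Xi,\chi)$. This completes the proof. $\square$
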